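# DISCRETE APPROXIMATION OF GRADIENTS FOR ALL LIPSCHITZ LOSS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether one finite set of scenarios can approximate the gradient of the expected loss $E\{u(Tx-\zeta)\}$ for all 1-Lipschitz functions $u:\mathbb R^m\to\mathbb R$ at once. The error is measured in mean square over a bounded open set of decisions $x\in\mathbb R^n$. Assume that $(T,\zeta)$ is integrable, that $Tx-\zeta$ has a density for almost every decision, and that $T$ is not almost surely zero. We show that the worst-case error can be made arbitrarily small if and only if $n\ge2$. The scenarios must perturb $T$ even when $T$ is deterministic. For $n\ge2$ and $m\le n$, we prove two further results. Rounding to a grid succeeds whenever $(T,\zeta)$ has a joint density with bounded support. For a nondegenerate normal law of $(T,\zeta)$, the least error attainable with $\nu$ scenarios is $\nu^{-1/2+o(1)}$.

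**Keywords:** approximation, loss function, scenario generation, spectral gap, stochastic programming.

## Section 1. Introduction

The objective of a stochastic program often contains an *expected loss*

$$E_u^P(x)=\int u(Tx-\zeta)\,P(dT,d\zeta), \tag{1.1}$$

where

- $x\in\mathbb R^n$ is the decision,
- $T\in\mathbb R^{m\times n}$ is the technology matrix and $\zeta\in\mathbb R^m$ is the right-hand side,
- $P$ is the distribution of the *scenario* $(T,\zeta)$,
- $u:\mathbb R^m\to\mathbb R$ is a Lipschitz loss function.

To compute with (1.1), one replaces $P$ by a simpler distribution $Q$. A first-order method then needs $\nabla E_u^Q$ to be close to $\nabla E_u^P$.

Extending work of Marti [13], Birge and Qi [2] found two ways to obtain this. One is to restrict the integrand. If it is convex or piecewise smooth, convergence in distribution gives convergence of gradients almost everywhere, and $Q$ may be discrete. The other is to restrict the approximation. If $Q$ has a density which is close in $L^1$ to that of $P$, their estimate (4.4) controls the gradients for all Lipschitz losses simultaneously. Can a *discrete* distribution serve all Lipschitz losses simultaneously?

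For function values, this is the familiar problem of approximation in the Wasserstein distance; see Pflug [14]. For derivatives, the later results known to us concern sampling with one given integrand. Shapiro and Xu [15] treated enlarged subdifferentials, and Davis and Drusvyatskiy [6] treated weakly convex integrands. Tian and Royset showed that convergence of subdifferentials uniformly in $x$ can fail [17], and that it holds under separability or definability conditions [18]. We average over $x$, but we require uniformity in $u$ and assume only that $u$ is Lipschitz.

One might expect a negative answer, since the loss can be chosen to oscillate in step with the scenarios. After some preliminaries in Section 2, we show in Section 3 that this happens when $n=1$, and in every dimension when the scenarios share a nonzero matrix $T$. For $n\ge2$, however, there are finite families of affine maps with which no oscillation can keep step. In Section 4, we prove this by counting integer matrices. We deduce that the ordinary grid works if $n\ge2$, $m\le n$, and $P$ has a density with bounded support. In Section 5, we obtain a positive answer for $n\ge2$ and every $m$, provided that $P$ has a finite first moment and $Tx-\zeta$ has a density. In Section 6, we determine the optimal exponent for nondegenerate normal distributions with $n\ge2$ and $m\le n$. It is the exponent $1/2$ that Monte Carlo sampling gives for a single loss. Section 7 comments on algorithms.

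The mechanism has predecessors outside optimization. Jessen [9] proved almost everywhere convergence of nested Riemann sums for each integrable function, and Marstrand [12] showed that averages of integer dilates on the circle can fail to converge to the integral. Our dichotomy resembles the one between amenable and nonamenable groups in the Banach–Ruziewicz problem. For expansion on Euclidean spaces, see Margulis [11], Grabowski, Máthé and Pikhurko [7], and Boutonnet and Ioana [4]. Lubotzky, Phillips and Sarnak [10] constructed $\nu$ rotations which average every square integrable function on the sphere with error $O(\nu^{-1/2})$.

The results closest to our Corollary 4.3 are the *restricted spectral gap* theorems of Bourgain and Yehudayoff [3] and of Boutonnet, Ioana and Salehi Golsefidy [5]. They give finite sets near the identity of a simple Lie group which damp high frequencies. Our version is for the affine group, uses a plain grid, and has an elementary proof. In Section 6, we also use the amplification idea of Ta-Shma [16], which was extended to operators by Jeronimo, Mittal, Roy and Wigderson [8].

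## Section 2. The Gradient Error

We identify a scenario $a=(T,\zeta)$ with the affine map $a(x)=Tx-\zeta$, and with a point of $\mathbb R^d$, where $d=m(n+1)$. The symbol $|\cdot|$ denotes the Euclidean norm, also for matrices. All distributions are assumed to have finite first moments. *Discrete* means finitely supported.

Let $\mathcal U$ be the set of 1-Lipschitz functions $u:\mathbb R^m\to\mathbb R$ with $u(0)=0$. For $u\in\mathcal U$, the function $E_u^Q$ is Lipschitz with constant $\tau(Q)=\int|T|\,dQ$, so its gradient exists almost everywhere. Fix a nonempty bounded open set $D\subseteq\mathbb R^n$, and let $\|\cdot\|_D$ be the $L^2$ norm for the uniform probability measure on $D$. Define

$$e(P,Q)=\sup_{u\in\mathcal U}\|\nabla E_u^P-\nabla E_u^Q\|_D,\qquad e_\nu(P)=\inf\{e(P,Q): Q\text{ has at most }\nu\text{ atoms}\}.$$

Our basic condition is:

**(C)** *For almost every $x\in D$, the vector $Tx-\zeta$ has a density under $P$.*

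This follows from hypotheses (iv) and (v) of Theorem 5.1 of [2]. It holds, for example, if $T$ is deterministic and $\zeta$ has a density.

For a vector field $g$ on $\mathbb R^m$, put

$$(V_ag)(x)=T^\top g(Tx-\zeta),\qquad V_Qg=\int V_ag\;Q(da).$$

Then $V_aV_b=V_{b\circ a}$. If $T$ is square and invertible, we have three further facts. First, $\nabla(u\circ a)=V_a\nabla u$ almost everywhere. Second, the norm of $V_a$ on $L^2(\mathbb R^n)$ is at most $\|T\|_{\rm op}|\det T|^{-1/2}$. Third, $V_a$ moves the support of the Fourier transform by the map $T^\top$.

We use the Fourier kernel $e^{-2\pi i\langle\omega,x\rangle}$. Let $H_\Lambda$ be the space of square integrable vector fields on $\mathbb R^n$ whose Fourier transforms vanish on $(-\Lambda,\Lambda)^n$. Constants $C$ may change from line to line, and never depend on $u$.

**Proposition 2.1** *Suppose that (C) holds. Then*

(a) *$\nabla E_u^P=V_P\nabla u$ almost everywhere on $D$, and $\{\nabla E_u^P:u\in\mathcal U\}$ is compact in $L^2(D)$;*

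(b) *if $P(T\ne0)>0$, then $\kappa:=\sup_{u\in\mathcal U}\|\nabla E_u^P\|_D$ is positive.*

**Proof:**

(a). Let $x$ be a point at which $a(x)$ has a density. The Rademacher theorem and dominated convergence give

$$\nabla E_u^P(x)=(V_P\nabla u)(x)=\int k_x(w)^\top\nabla u(w)\,dw, \tag{2.1}$$

where $k_x\in L^1$ is the density of the image of the matrix measure $T\,P(da)$ under $a\mapsto a(x)$. Every sequence in $\mathcal U$ has a subsequence converging locally uniformly to a member of $\mathcal U$. Its gradients converge weak\* in $L^\infty$. Hence (2.1) converges for almost every $x\in D$, and it is bounded by $\tau(P)$. This proves compactness.

(b). Take $u(w)=(1+|w|^2)^{1/2}-1$ and a vector $y$ with $P(Ty\ne0)>0$. Then $E_u^P$ is strictly convex on lines parallel to $y$, so it is not constant on any ball. ∎

## Section 3. Lower Bounds

**Theorem 3.1** *Suppose that*

(i) *(C) holds and $P(T\ne0)>0$;*

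(ii) *$Q$ has distinct atoms $a_i=(T_i,\zeta_i)$ with probabilities $p_i$, $i=1,\dots,\nu$.*

*Then*

(a) *if $v\in\mathbb R^m$ is a unit vector and all $T_i^\top v$ lie on one line through the origin, then $e(P,Q)\ge\sum_ip_i|T_i^\top v|$;*

(b) *if $n=1$, then $e(P,Q)\ge\kappa/(2m)$;*

(c) *for every $n$, $e(P,Q)\ge\kappa/(2\sqrt{m\nu})$.*

**Proof:**

We use a random loss. Let $v$ be a unit vector and $F$ a nonempty finite set of invertible affine maps of $\mathbb R$. Write $\varepsilon(\gamma)$ for the sign of the slope of such a map $\gamma$. Let $Z_j$, $j\in\mathbb Z$, be independent standard normal variables. For $h>0$, put

$$g_h(s)=\operatorname{sign}\sum_{\gamma\in F}\varepsilon(\gamma)Z_{\lfloor\gamma(s)/h\rfloor},\qquad u_h(w)=\int_0^{\langle v,w\rangle}g_h(s)\,ds .$$

Then $u_h\in\mathcal U$. For almost every $(s,s')$, the numbers $\gamma(s),\gamma(s')$, $\gamma\in F$, are all distinct. For such a pair, $\mathbb E\,g_h(s)g_h(s')=0$ when $h$ is small. By (C), $\langle v,a(x)\rangle$ has a density for almost every $x\in D$. Expanding the square in (2.1) and using dominated convergence, we get $\mathbb E\|\nabla E^P_{u_h}\|_D^2\to0$. Therefore

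$$e(P,Q)^2\ge\limsup_{h\to0}\;\mathbb E\Big\|\sum_ip_i\,g_h(\langle v,a_i(\cdot)\rangle)\,T_i^\top v\Big\|_D^2. \tag{3.1}$$

(a). Write $T_i^\top v=t_iy$ with $|y|=1$, and omit the terms with $t_i=0$. Then $\langle v,a_i(x)\rangle=\sigma_i(\langle y,x\rangle)$, where $\sigma_i(s)=t_is-\langle v,\zeta_i\rangle$. The maps $\sigma_i$ generate a solvable, hence amenable, group. By the Følner criterion, for any $\eta\in(0,1)$ we may choose $F$ so that

$$\theta_i:=\#(F\sigma_i\cap F)/\#F\ge1-\eta\quad\text{for all } i.$$

For all but finitely many $s$, distinct members of $F\cup F\sigma_i$ take distinct values at $s$. For such $s$ and small $h$, the normal sums defining $g_h(s)$ and $g_h(\sigma_i(s))$ have correlation $\varepsilon(\sigma_i)\theta_i$. Thus

$$\mathbb E\,g_h(\sigma_i(s))g_h(s)=\varepsilon(\sigma_i)\tfrac2\pi\arcsin\theta_i .$$

Pair the field in (3.1) with $g_h(\langle y,x\rangle)y$, which has norm at most one. This gives $e(P,Q)\ge\frac2\pi\arcsin(1-\eta)\sum_ip_i|t_i|$. Now let $\eta\to0$.

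Since $e(P,Q)\ge\kappa-\tau(Q)$, we may assume in the other two parts that $\tau(Q)\ge\kappa/2$.

(b). Apply (a) to the $m$ coordinate vectors and add. We obtain $m\,e(P,Q)\ge\tau(Q)$.

(c). Let $F$ consist of the identity. For almost every $v$, the affine functions $\langle v,a_i(\cdot)\rangle$ are distinct, so their values are distinct at almost every $x$. The cross terms in (3.1) then tend to zero, and $e(P,Q)^2\ge\sum_ip_i^2|T_i^\top v|^2$. Averaging over the unit sphere,

$$e(P,Q)^2\ge\frac1m\sum_ip_i^2|T_i|^2\ge\frac{\tau(Q)^2}{m\nu}.\qquad∎$$

**Remark:** If $T$ is deterministic and only $\zeta$ is discretized, (a) gives $e(P,Q)\ge\|T\|_{\rm op}$, however many scenarios are used.

The mean square over $x$ cannot be replaced by an essential supremum in our positive results. Let $P$ be nondegenerate normal, and choose $x_0\in D$ with distinct points $a_i(x_0)$. A loss supported in tiny balls can have arbitrary unit gradients at these points, and be smooth near them, while $\nabla E_u^P$ is uniformly small. ∎

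## Section 4. Grid Approximations

Averaging over a grid of right-hand sides damps all frequencies except those near a lattice. The matrices then move the remaining frequencies. The next lemma shows that their images seldom coincide. It is here that $n\ge2$ enters.

**Lemma 4.1** *Let $n\ge2$ and $M,\Delta>0$. Let $\mathcal B$ be a set of integer $n\times n$ matrices with entries in $[-M,M]$ and $|\det B|\ge\Delta$. Then, for all numbers $c_k\ge0$, $k\in\mathbb Z^n\setminus\{0\}$,*

$$\sum_{l\in\mathbb Z^n}\Big(\sum_{B\in\mathcal B,\ k\ne0:\ Bk=l}c_k\Big)^2\le CM^{2n^2}\Delta^{-1/2}\sum_kc_k^2,$$

*where $C$ depends only on $n$.*

**Proof:**

Let $\Gamma\subseteq\mathbb Z^n$ be a lattice of index $j$ which contains $n$ independent vectors of $[-M,M]^n$. The parallelepiped they span contains a fundamental domain of $\Gamma$, of volume $j$. The translates of this domain by the points of $\Gamma\cap[-M,M]^n$ are disjoint and lie in $[-(n+1)M,(n+1)M]^n$. So there are at most $CM^n/j$ such points. Since the members of $\mathcal B$ are nonsingular, it follows for every lattice $\Gamma$ of index $j$ that

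$$\#\{B\in\mathcal B:\text{all rows of }B\text{ lie in }\Gamma\}\le CM^{n^2}j^{-n}. \tag{4.1}$$

The same holds for columns.

For $k\ne0$, let $q(B,k)$ be the positive integer $\gcd(Bk)/\gcd(k)$.

First fix $k$, and put $k_0=k/\gcd(k)$. If $q(B,k)=j$, the rows of $B$ lie in the lattice $\{y:\langle y,k_0\rangle\equiv0 \bmod j\}$, which has index $j$. By (4.1),

$$\sum_{B}q(B,k)^{1/2}\le CM^{n^2}\sum_{j\ge1}j^{1/2-n}\le CM^{n^2}. \tag{4.2}$$

Next fix $l\ne0$, and put $l_0=l/\gcd(l)$. Each $B$ has at most one $k$ with $Bk=l$, and then $q(B,k)\,l_0\in B\mathbb Z^n$. The lattice $\Gamma=B\mathbb Z^n+\mathbb Zl_0$ contains $l_0$ and the columns of $B$. Its index $j(\Gamma)$ satisfies $q(B,k)\,j(\Gamma)\ge|\det B|\ge\Delta$. Hence

$$\sum_{(B,k):\,Bk=l}q(B,k)^{-1/2}\le CM^{n^2}\Delta^{-1/2}\sum_{\Gamma\ni l_0}j(\Gamma)^{1/2-n}. \tag{4.3}$$

The lattices containing $l_0$ correspond, with the same index, to the finite-index subgroups of $\mathbb Z^n/\mathbb Zl_0\cong\mathbb Z^{n-1}$. Counting Hermite normal forms gives

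$$\sum_{\Gamma\ni l_0}j(\Gamma)^{1/2-n}=\prod_{i=0}^{n-2}\ \sum_{j\ge1}j^{\,i+1/2-n}<\infty .$$

Finally, for each $l$, the Cauchy–Schwarz inequality gives $(\sum c_k)^2\le(\sum q^{-1/2})(\sum q^{1/2}c_k^2)$. Apply (4.3), sum over $l$, and apply (4.2). ∎

**Lemma 4.2** *Suppose that*

(i) *$m=n\ge2$, $0<\delta\le1$, and $N$ and $\delta N$ are positive integers;*

(ii) *$\mathcal C$ is a translate of $[0,\delta)^d$ on which $|T|\le R$ and $|T^{-1}|\le R$;*

(iii) *$K$ is the uniform distribution on $\mathcal C\cap N^{-1}\mathbb Z^d$.*

*Then, for $1\le\Lambda\le N/2$ and $g\in H_\Lambda$,*

$$\|V_Kg\|_2\le C\Big(\frac1{\delta\Lambda}+\frac{\Lambda^{n/2}}{\delta^{n^2}N^{n/4}}\Big)\|g\|_2, \tag{4.4}$$

*where $C$ depends only on $n$ and $R$.*

**Proof:**

Under $K$, the matrix $T$ is independent of $\zeta$. Let $\mu$ be the law of $\zeta$, and let $f=g*\mu$. Then

$$V_Kg(x)=(\delta N)^{-n^2}\sum_TT^\top f(Tx),\qquad|\hat\mu(\omega)|=\prod_{i=1}^n\Big|\frac{\sin\pi\delta\omega_i}{\delta N\sin(\pi\omega_i/N)}\Big| .$$

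Let $f_k$ be the part of $f$ with frequencies in $Nk+(-\Lambda,\Lambda)^n$, $k\in\mathbb Z^n$, and let $f_*$ be the remainder. Then $f_0=0$ and $\sum\|f_k\|_2^2\le\|g\|_2^2$. Outside these cubes, $|\hat\mu|\le1/(2\delta\Lambda)$. So $f_*$ contributes at most the first term of (4.4).

The matrix $B=NT^\top$ has integer entries. The field $T^\top f_k(T\cdot)$ has norm at most $C\|f_k\|_2$, and its frequencies lie in the ball of radius $R\sqrt n\Lambda$ about the integer point $Bk$. No point belongs to more than $C\Lambda^n$ such balls with distinct integer centers. By the Plancherel theorem, the squared norm of the contribution of all the $f_k$ is at most

$$C\Lambda^n(\delta N)^{-2n^2}\sum_l\Big(\sum_{Bk=l}\|f_k\|_2\Big)^2 .$$

Lemma 4.1, with $M=RN$ and $\Delta=(N/R)^n$, bounds this by $C\Lambda^n\delta^{-2n^2}N^{-n/2}\|g\|_2^2$. ∎

Take a cube with a vertex at the identity map, and let $\delta=1/L$, $\Lambda=L^2$ and $N=L^{4n+6}$. We obtain:

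**Corollary 4.3** *Let $n\ge2$ and $c_0=(4n+5)n(n+1)$. For every large integer $L$, there is a uniform distribution $K_L$ on $L^{c_0}$ affine maps of $\mathbb R^n$, each within $C/L$ of the identity, such that*

$$\|V_{K_L}g\|_2\le CL^{-1}\|g\|_2\qquad\text{for all }g\in H_{L^2}.\qquad∎$$

**Theorem 4.4** *Suppose that $n\ge2$, that $m\le n$, and that $P$ has a density with bounded support in $\mathbb R^d$. Let $P_N$ be obtained by rounding every entry of $T$ and $\zeta$ down to a multiple of $1/N$. Then $e(P,P_N)\to0$.*

**Proof:**

We may assume that $m=n$. Otherwise, append $n-m$ rows to $(T,\zeta)$ with independent entries uniform on $[0,1)$, and let $u$ ignore the new coordinates.

For distributions on a fixed bounded set, $e$ is at most a constant times the total variation distance. Rounding does not increase that distance. We may therefore assume that the density is continuous, with compact support in $\{\det T\ne0\}$.

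Put $\delta=\lceil N/\log N\rceil/N$ and $\Lambda=\log^2N$. Tile $\mathbb R^d$ by the translates of $[0,\delta)^d$ with vertices in $\delta\mathbb Z^d$. Replacing the density by its average on each cube changes it by $o(1)$ in $L^1$. It thus suffices to bound $e(U,K)$ uniformly, where $U$ is uniform on a cube meeting the support and $K$ is its rounding. For large $N$, these cubes satisfy Lemma 4.2 with a common $R$.

Choose a fixed ball containing $a(x)$ for all $x\in D$ and all $a$ in these cubes. Let $g$ equal $\nabla u$ on this ball and zero elsewhere. Write $g=g_0+g_1$, where $g_1$ is the orthogonal projection of $g$ on $H_\Lambda$.

Lemma 4.2 applies to $g_1$. Also $\|V_Ug_1\|_2\le C/(\delta\Lambda)$, since the Fourier transform of the uniform law on $[0,\delta)^n$ is bounded by $1/(\pi\delta\Lambda)$ outside $(-\Lambda,\Lambda)^n$. Fourier inversion gives $|g_0|+|\nabla g_0|\le C\Lambda^{1+n/2}$. So rounding $a$ changes $V_ag_0$ on $D$ by at most $C\Lambda^{1+n/2}/N$. Altogether,

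$$e(U,K)\le C\Big(\frac1{\delta\Lambda}+\frac{\Lambda^{n/2}}{\delta^{n^2}N^{n/4}}+\frac{\Lambda^{1+n/2}}N\Big)\to0 .\qquad∎$$

## Section 5. General Distributions

We now allow any $m$, and we no longer require a joint density. The scheme has two steps. We first discretize $P$ in the usual way, and then compose each scenario with the maps of Corollary 4.3. Let $W_1$ denote the Wasserstein distance of order one on $\mathbb R^d$.

**Theorem 5.1** *Suppose that $n\ge2$ and (C) holds. Then*

(a) *there are discrete distributions $Q_L$ with $W_1(P,Q_L)\to0$ and $e(P,Q_L)\to0$;*

(b) *if, in addition, $P$ has bounded support and $\zeta$ is independent of $T$ with a density of bounded variation on $\mathbb R^m$, then $e_\nu(P)=O(\nu^{-\alpha})$ for some $\alpha>0$ depending only on $m$ and $n$.*

**Proof:**

(a). Choose a discrete $P'$ with $W_1(P,P')\le L^{-3}$. Let $Q_L$ be the law of $a\circ b$, where $a$ and $b$ are independent with laws $P'$ and $K_L$. Then $W_1(P,Q_L)=O(1/L)$. Since every $b$ is invertible, $\nabla E_u^{Q_L}=V_{K_L}\nabla E_u^{P'}$ almost everywhere.

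Fix a smooth compactly supported function $\chi$ equal to one near the closure of $D$, and put $f=\chi\cdot(E_u^{P'}-E_u^P)$. For large $L$, we have on $D$

$$\nabla E_u^{Q_L}-\nabla E_u^P=V_{K_L}\nabla f+(V_{K_L}-I)\nabla E_u^P. \tag{5.1}$$

Since $u$ is 1-Lipschitz, $\|f\|_2\le CL^{-3}$ and $\|\nabla f\|_2\le C$. The component of $\nabla f$ orthogonal to $H_{L^2}$ has norm at most $CL^2\|f\|_2\le C/L$. Corollary 4.3 applies to the other component. Hence $\|V_{K_L}\nabla f\|_2\le C/L$.

For the last term of (5.1), split $\nabla E_u^P$ into its parts on $D$ and off $D$. As $b$ tends to the identity, the operators $V_b$ are uniformly bounded and tend strongly to $I$ on $L^2(\mathbb R^n)$. The convergence is therefore uniform on compact sets. By Proposition 2.1, it is uniform on the parts on $D$. The parts off $D$ are bounded by $\tau(P)$. They contribute at most $C\operatorname{vol}(D\setminus b^{-1}(D))^{1/2}$, which also tends to zero. This proves (a).

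(b). Let $\rho$ be the density of $\zeta$. Now (2.1) holds at every $x$, with $k_x(w)=\int T\rho(Tx-w)\,dP$. Since $\|\rho(\cdot+y)-\rho\|_1\le C|y|$, the fields $\nabla E_u^P$ have a common Lipschitz constant. So the last term of (5.1) is also $O(1/L)$. We may take $P'$ with $O(L^{3d})$ atoms, and (b) follows with $\alpha=1/(3d+c_0)$. ∎

**Corollary 5.2** *Suppose that (C) holds and $P(T\ne0)>0$. Then*

(a) *$e_\nu(P)\to0$ if and only if $n\ge2$;*

(b) *if $n\ge2$, there is one sequence of discrete distributions $Q_j$ such that, for every Lipschitz $u$, $E_u^{Q_j}\to E_u^P$ locally uniformly and $\nabla E_u^{Q_j}\to\nabla E_u^P$ almost everywhere on $D$.*

**Proof:**

Part (a) combines Theorems 3.1(b) and 5.1(a). For (b), take a subsequence in Theorem 5.1(a) with $e(P,Q_j)\le2^{-j}$. The function values converge because $W_1(P,Q_j)\to0$. For each $u$, the sum $\sum_j|\nabla E_u^{Q_j}-\nabla E_u^P|^2$ is integrable on $D$, hence finite almost everywhere. ∎

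Part (b) gives conclusion (f) of Theorem 3.1 of [2] for a discrete scheme, with no convexity or piecewise smoothness of the loss.

## Section 6. Normal Distributions

The distribution $K_L$ uses many more atoms than Theorem 3.1(c) requires. We improve it by composing its atoms along a random walk with few choices at each step. The principle is that of [16] and [8]. Since we do not need an explicit walk, a short direct proof is available.

**Lemma 6.1** *Let $n\ge2$, let $r\ge2$ be an integer, and put $t=r^2$. For every large integer $L$, there is a distribution $K$ on at most $L^{2t+c_0r}$ affine maps of $\mathbb R^n$, each within $C_r/L$ of the identity, such that*

$$\|V_Kg\|_2\le C_rL^{r-t}\|g\|_2\qquad\text{for all }g\in H_{2L^2}.$$

**Proof:**

Index the atoms $b_s$ of $K_L$ by a cyclic group $S$. Let $\Pi$ be the orthogonal projection on $H_{L^2}$, and put $f(s)=\Pi V_{b_s}\Pi$. For large $L$, we have $\|f(s)\|\le2$. The mean $\bar f$ of these operators has norm at most $\beta=C/L<1$.

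Let $X=S^r$. There is a list of $O(\beta^{-2}\log\#X)$ elements of $X$ on which every nontrivial character has mean of modulus at most $\beta$. Indeed, a random list has this property with positive probability, by the Hoeffding inequality and a union bound; compare [1].

Choose $y_1$ uniformly in $X$. Obtain $y_{j+1}$ from $y_j$ by adding an independent uniform member of the list. Let $s_j$ be the coordinate of $y_j$ with index $j$ modulo $r$, and let $K$ be the law of $b_{s_t}\circ\cdots\circ b_{s_1}$. The number of atoms is at most

$$L^{c_0r}(C_rL^2\log L)^{t-1}\le L^{2t+c_0r}$$

for large $L$. Every product of at most $t$ operators $V_{b_s}$ maps $H_{2L^2}$ into $H_{L^2}$. Thus $V_K=\mathbb E\,f(s_1)\cdots f(s_t)$ on $H_{2L^2}$.

Consider three kinds of operators on $\ell^2(X;H_{L^2})$. The operator $F_j$ multiplies by $f$ evaluated at the coordinate with index $j$ modulo $r$. The projection $J$ averages over $X$. The operator $A$ averages the translates by members of the list. Then $A=J+A'$ with $\|A'\|\le\beta$, and on constant functions

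$$\mathbb E\,f(s_1)\cdots f(s_t)=JF_1AF_2\cdots AF_tJ .$$

Substitute $A=J+A'$. Each of the $2^{t-1}$ resulting terms is a product of blocks

$$JF_iA'F_{i+1}\cdots A'F_{i+\ell-1}J, \tag{6.1}$$

whose lengths $\ell$ add up to $t$. If $\ell>r$, the norm of (6.1) is at most $2^\ell\beta^{\ell-1}\le2^\ell\beta^{\ell(1-1/r)}$.

Suppose that $\ell\le r$. Given the increments of the walk, any $r$ or fewer consecutive $s_j$ are translates of distinct coordinates of a uniform vector. They are therefore independent and uniform. So a block of length $\ell'\le r$ with $A$ in place of $A'$ equals $\bar f^{\,\ell'}J$. Substituting $A'=A-J$ in (6.1), we see that its norm is at most $2^\ell\beta^\ell$.

Multiplying the bounds for the blocks and adding the terms, we get $4^t\beta^{t(1-1/r)}=4^t\beta^{t-r}$. ∎

Composition with $K$ still disturbs the low frequencies, possibly by an amount of order $1/L$. For a normal density, this can be corrected in advance without making any probability negative.

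**Theorem 6.2** *Suppose that*

(i) *$n\ge2$ and $m\le n$;*

(ii) *$P$ is a normal distribution on $\mathbb R^d$ with nonsingular covariance matrix.*

*Then, for every $\eta>0$, there are constants $c,C>0$ such that, for all $\nu\ge1$,*

$$c\,\nu^{-1/2}\le e_\nu(P)\le C\,\nu^{-1/2+\eta}.$$

**Proof:**

The lower bound is Theorem 3.1(c). For the upper bound, we may assume that $m=n$: append independent normal rows, and delete them from the resulting scenarios. Let $p$ be the density of $P$. Fix $r$, and take $t$ and $K$ from Lemma 6.1. Constants may depend on $P$, $D$ and $r$, but not on the large integer $L$.

*Step 1: correction of the density.* For a function $\phi$ on $\mathbb R^d$, let $\mathcal K\phi$ be the density of the image of $\phi(a)\,da\,K(db)$ under $(a,b)\mapsto b\circ a$. For each atom $b$, the map $a\mapsto b\circ a$ is an affine bijection of $\mathbb R^d$ whose coefficients are within $C/L$ of those of the identity. By the mean value theorem, $L(I-\mathcal K)$ takes bounded subsets of the Schwartz space to bounded subsets, uniformly in $L$. Put

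$$p'=\sum_{j=0}^{t-1}(I-\mathcal K)^jp .$$

Then $p'$ is bounded in the Schwartz space, and $p-\mathcal Kp'=(I-\mathcal K)^tp$ is $O(L^{-t})$ in that space.

The function $p'$ is also a linear combination of the $\mathcal K^ip$, $i<t$, with fixed coefficients adding up to one. Since $\log p$ is quadratic, we have $\mathcal K^ip(a)\le Ce^{-|a|^2/C}$ everywhere, and

$$\mathcal K^ip(a)=\big(1+O(L^{-1}\log^2L)\big)p(a)\qquad\text{for }|a|\le2\log L .$$

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one for $|a|\le1$ and to zero for $|a|\ge2$. Put $\tilde p(a)=\chi(a/\log L)p'(a)$. Then $0\le\tilde p\le2p$, and the derivatives of $\tilde p$ of each order are bounded uniformly in $L$. The discarded tail is smaller than every power of $1/L$, so

$$\int(1+|a|)\,|\mathcal K\tilde p-p|\,da\le CL^{-t}. \tag{6.2}$$

*Step 2: discretization.* For $z\in[0,L^{-3})^d$, let

$$G=L^{-3d}\sum_{a\in z+L^{-3}\mathbb Z^d}\tilde p(a)\,\delta_a .$$

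This nonnegative measure has at most $L^{3d+1}$ atoms. The mean over $z$ of $\int|T||\det T|^{-1/2}\,dG$ is at most $2\int|T||\det T|^{-1/2}\,dP$. The latter integral is finite. Indeed, $|T|p$ is bounded by a multiple of a centered isotropic normal density, and the absolute determinant of a standard normal matrix is a product of independent chi variables with $1,\dots,n$ degrees of freedom. We may thus fix $z$ so that all atoms of $G$ are invertible and $V_G$ has norm at most $C$ on $L^2(\mathbb R^n)$.

Let $Q$ be the image of $G\otimes K$ under $(a,b)\mapsto b\circ a$. Then $V_Q=V_GV_K$. We claim that

$$\Big|\int\Phi\,dQ-\int\Phi\,dP\Big|\le CL^{-t} \tag{6.3}$$

whenever $\Phi$ is smooth and $|\partial^\alpha\Phi(a)|\le C_\alpha L^{2|\alpha|}(1+|a|)$ for all $\alpha$.

To see this, note that $\Psi(a)=\int\Phi(b\circ a)K(db)$ obeys bounds of the same form. The derivatives of order $k$ of $\Psi\tilde p$ therefore have $L^1$ norm at most $C_kL^{2k+1}$. For $k>\max\{d,t\}$, the Poisson summation formula gives

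$$\Big|\int\Psi\,dG-\int\Psi\tilde p\,da\Big|\le C_kL^{2k+1}L^{-3k}\le CL^{-t}.$$

Since $\int\Psi\,dG=\int\Phi\,dQ$ and $\int\Psi\tilde p\,da=\int\Phi\,\mathcal K\tilde p\,da$, the claim follows from (6.2). In particular, $Q$ has total mass $1+O(L^{-t})$.

*Step 3: the error.* Let $u\in\mathcal U$. Let $g$ equal $\nabla u$ for $|w|\le L$, and zero elsewhere. The atoms of $Q$ have norm $O(\log L)$, and $P$ has normal tails. Hence, almost everywhere on $D$,

$$\nabla E_u^Q=V_Qg,\qquad\nabla E_u^P=V_Pg+O(L^{-t}).$$

Fix a smooth compactly supported $\psi$ equal to one on $[-2,2]^n$. Define $g_0$ by $\hat g_0(\omega)=\psi(\omega/L^2)\hat g(\omega)$, and let $g_1=g-g_0$.

Since $|g|\le1$, we have $|\partial^\alpha g_0|\le C_\alpha L^{2|\alpha|}$. For each $x\in D$, apply (6.3) to $\Phi(a)=T^\top g_0(Tx-\zeta)$. This gives $|V_Qg_0-V_Pg_0|\le CL^{-t}$ on $D$.

Next, $g_1\in H_{2L^2}$ and $\|g_1\|_2\le CL^{n/2}$. By Lemma 6.1,

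$$\|V_Qg_1\|_2\le C\|V_Kg_1\|_2\le CL^{r-t+n/2}.$$

The kernels $k_x(w)=\int Tp(T,Tx-w)\,dT$, $x\in D$, form a bounded subset of the Schwartz space. Since $V_Pg_1(x)=\int k_x^\top g_1\,dw$, the Plancherel theorem gives $|V_Pg_1|\le CL^{-t}$ on $D$.

Finally, dividing $Q$ by its total mass changes $\nabla E_u^Q$ by $O(L^{-t}\log L)$. We have shown that

$$e_\nu(P)\le CL^{-(r^2-r-n/2)}\qquad\text{whenever}\qquad\nu\ge L^{2r^2+c_0r+3d+1}.$$

The ratio of these two exponents tends to $-1/2$ as $r\to\infty$. Given $\eta$, fix $r$ sufficiently large, and for each large $\nu$ take the largest admissible $L$. The remaining values of $\nu$ are covered by increasing $C$. ∎

## Section 7. Use in Algorithms

Suppose that a method evaluates the approximate gradient at a random point $X\in D$ whose density, conditional on the past, is at most $M/\operatorname{vol}(D)$. Then its conditional mean square error is at most $M\,e(P,Q)^2$, for every $u\in\mathcal U$. The loss may depend on the scenarios and on the earlier iterates. Thus one scenario set can be retained while, for example, an approximate recourse function is repeatedly fitted to it.

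We have not tracked the dependence of the constants on the dimension, and we make no claim about practical efficiency. We have also not determined the optimal exponent when $m>n$ or when $T$ is deterministic, nor whether independent sampling makes $e(P,Q)$ tend to zero when $m=n\ge2$ and $P$ has a density.
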